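# Fast Optimization Algorithm on Hadamard Manifolds and Its Sharp Momentum Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much momentum the Riemannian version of FISTA can carry on a manifold of nonpositive curvature. We consider geodesic extrapolation with coefficients $(t_k-1)/t_{k+1}$, where $t_k$ grows like $k^\gamma$. In Euclidean space every $\gamma\le1$ is safe, and $\gamma=1$ gives the rate $\mathcal O(k^{-2})$. We prove that on hyperbolic spaces the objective values converge for all smooth convex problems if and only if $\gamma\le1/2$. Over all Hadamard manifolds of bounded curvature the threshold is $1/3$. Up to the thresholds the rate is $\mathcal O(k^{-1-\gamma})$, with no assumption that the iterates are bounded. Above them the iterates can be unbounded, and the error can stay above 99% of its initial value for almost all $k$. In particular this happens for FISTA on the hyperbolic plane. The best rates of a nondecreasing schedule fixed in advance are exactly $k^{-3/2}$ and $k^{-4/3}$ in the two settings.

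## 1 Introduction

Many problems in learning and vision are posed on curved spaces, such as hyperbolic space or the cone of positive definite matrices. Their size favours methods that use only gradients. For a smooth geodesically convex function, Riemannian gradient descent has the rate $\mathcal O(1/k)$ [6], and its iterates can be proved to stay bounded [7].

In Euclidean space, one extrapolation per step improves this rate to $\mathcal O(1/k^2)$ [2, 3]. The extrapolation coefficients are universal: they are chosen before the problem is seen. Chambolle and Dossal [4] and Attouch and Cabot [5] analysed more general coefficients. Chen *et al.* [1] carried the scheme to manifolds, under the name fast optimization algorithm (FOA), and stated the same rate. Their proof moves differences of lifted vectors between tangent spaces without an error term, which is legitimate only in flat space.

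Later work obtained acceleration by adapting the algorithm to the geometry. Zhang and Sra [8] and Ahn and Sra [9] treated strongly convex functions. Kim and Yang [10] proved an $\mathcal O(1/k^2)$ rate with parameters computed from the diameter of a region that is assumed to contain all iterates. This assumption remains in recent work [11]. Martínez-Rubio and Pokutta [12] replaced it by explicit constraints. In continuous time, Alimisis *et al.* [13] and Natu *et al.* [14] studied the damping $a/t$. The latter obtained polynomial rates for every $a>0$, again assuming a bounded trajectory.

On the negative side, Hamilton and Moitra [15] and Criscitiello and Boumal [16, 17] showed that negative curvature makes the complexity of every first-order method grow with the distance to the solution. These bounds are compatible with FOA having the rate $\mathcal O(1/k^2)$ on every fixed problem.

So the question raised by [1] is left unanswered by these results. Does FOA converge, and if it does not, how much acceleration can a universal momentum schedule provide? We answer both parts. The contributions of this paper are:

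1. We prove that FOA can fail to minimize a $C^\infty$ convex function on the hyperbolic plane. The failure occurs whenever $t_k\ge ck^\gamma$ with $\gamma>1/2$, so no damping of the form $a/k$ prevents it.
2. We prove the rate $\mathcal O(k^{-1-\gamma})$ for $\gamma\le1/2$ under pinched negative curvature, and for $\gamma\le1/3$ on every Hadamard manifold of bounded curvature.
3. We construct a Hadamard surface on which FOA fails for any given $\gamma>1/3$. Both thresholds are therefore sharp, and the optimal exponents are $3/2$ and $4/3$.

Section 2 fixes the notation. Section 3 describes the algorithm and states the main theorems. Section 4 applies them to the choice of momentum, and Section 5 concludes. The main proofs are in Appendices A–C.

## 2 Notations and Preliminaries

### 2.1 Notations

Points of a manifold $\mathcal M$ are written as capital letters, $d$ is the distance and $K$ is the sectional curvature. Convexity always means convexity along geodesics. A function is $L$-smooth if its gradient is $L$-Lipschitz with respect to parallel transport. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We use the Huber function
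$$\psi(x)=0\ \ (x\le0),\qquad \psi(x)=x^2/2\ \ (0\le x\le1),\qquad \psi(x)=x-1/2\ \ (x\ge1).$$

### 2.2 Hadamard Manifolds

A Hadamard manifold is complete and simply connected, with $K\le0$. We assume that $K$ is bounded below and scale the metric so that $K\ge-1$. The manifold is *pinched* if also $K\le-b^2$ for some $b>0$. Put $\zeta(r)=r\coth r\le1+r$. We need the following standard facts [18].

- **(G1)** For a point $P$, we have $\operatorname{Hess}\frac12d(\cdot,P)^2\le\zeta(d(\cdot,P))$ and $\operatorname{Hess}\log\cosh d(\cdot,P)\le1$.
- **(G2)** The distance to a closed convex set is convex. In the pinched case, the projection onto a geodesic segment has local Lipschitz constant at most $1/\cosh(b\rho)$ at distance $\rho$ from the segment.

We also use the inequality of Zhang and Sra [6]: for $\xi\in T_Y\mathcal M$,
$$d(\exp_Y\xi,P)^2\le d(Y,P)^2-2\langle\xi,\log_YP\rangle+\zeta(d(Y,P))\|\xi\|^2.\tag{1}$$

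## 3 The Fast Optimization Algorithm on Hadamard Manifolds

We consider the model $\min_{X\in\mathcal M}f(X)$, a starting point $X_0$ and a step size $1/\alpha$. Replacing $f$ by $f/\alpha$, we take the step size to be $1$. The problem is called *admissible* if:

1. $f$ is convex and attains its minimum $f_*$ at some point $X_*$;
2. $f$ is $L$-smooth with $L\le1/2$;
3. $f(X_0)-f_*\le1/2$.

Before scaling, the last two conditions say that $\alpha\ge2\max\{L,f(X_0)-f_*\}$. The third keeps consecutive iterates within unit distance of each other.

A *schedule* is a nondecreasing sequence with $t_0=t_1=1$ and $t_{k+1}\le t_k+1$. The sequence of FISTA is a schedule. So is $t_k=1+(k-1)/(a-1)$, $k\ge1$, for every $a\ge2$.

> **Algorithm 1** (FOA with a general schedule)
>
> 1. Set $X_{-1}=X_0$.
> 2. For $k=0,1,\dots$, put $\beta_k=(t_k-1)/t_{k+1}$ and compute
> $$Y_k=\exp_{X_k}(-\beta_k\log_{X_k}X_{k-1}),\qquad X_{k+1}=\exp_{Y_k}(-\operatorname{grad}f(Y_k)).$$

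This is the algorithm of [1] for a smooth objective, with $\exp$ as retraction, $\log$ as lifting, and the index of $Y$ shifted by one. Its backtracking test always succeeds because $\alpha\ge L$. We call the $Y_k$ *queries* and write
$$g_k=\operatorname{grad}f(Y_k),\quad v_k=d(X_k,X_{k-1}),\quad F_k=f(X_k)-f_*,\quad E_k=F_k+\tfrac12v_k^2,$$
$$\delta_k=1-\beta_k\in[1/t_{k+1},\,2/t_{k+1}],\qquad A_k=t_1+\dots+t_k\in[t_k^2/2,\,kt_k].$$

Under a constant gradient of unit length in flat space, the $k$th step has length $T_k$, where $T_0=0$ and $T_{k+1}=\beta_kT_k+1$. Induction, using $t_{k+1}^2-t_k^2\le2t_{k+1}$, gives
$$t_k/3\le T_k\le t_k\qquad(k\ge1).\tag{2}$$

**Lemma 1 (Energy).** *For an admissible problem, $v_k\le1$ and*
$$\Delta_k:=E_k-E_{k+1}\ge\tfrac12\delta_kv_k^2+\tfrac1{12}\|g_k\|^2.$$

*Proof.* Suppose $v_k\le1$. Since $\zeta(1)<4/3$, inequality (1) gives
$$v_{k+1}^2\le\beta_k^2v_k^2+2\langle g_k,\log_{Y_k}X_k\rangle+\tfrac43\|g_k\|^2.$$
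Smoothness and convexity give
$$f(X_{k+1})\le f(Y_k)-\tfrac34\|g_k\|^2\le f(X_k)-\langle g_k,\log_{Y_k}X_k\rangle-\tfrac34\|g_k\|^2.$$
Add half of the first inequality to the second. This proves the claim, and $v_{k+1}^2\le2E_0\le1$. ∎

Put $q_k=v_k+\|g_k\|$. Lemma 1 and the Cauchy–Schwarz inequality give
$$v_{k+1}\le q_k\le4,\qquad q_k^2\le28\,t_{k+1}\Delta_k,\qquad \sum_{k=m}^{N-1}q_k\le C\sqrt{A_N(E_m-E_N)}.\tag{3}$$

We can now state the main results.

**Theorem 1 (Convergence up to the threshold).** *Let $\mathcal M$ be a Hadamard manifold with $K\ge-1$. Put $\gamma_*=1/2$ if $\mathcal M$ is pinched, and $\gamma_*=1/3$ in general.*

*(a) If $t_k\asymp k^\gamma$ with $0<\gamma\le\gamma_*$, then $F_k=\mathcal O(k^{-1-\gamma})$ for every admissible problem.*

*(b) There are constants $c,C$ such that the schedule $t_k=\max\{1,ck^{\gamma_*}\}$ gives*
$$F_k\le\frac{C\,(1+d(X_0,X_*))^3}{k^{1+\gamma_*}}\qquad(k\ge1)$$
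*for every admissible problem. The constants depend only on $b$ in the pinched case and are absolute in general.*

**Theorem 2 (Failure on the hyperbolic plane).** *Let $t_k\ge ck^\gamma$ with $\gamma>1/2$, and let $0<\nu\le1/4$. There is an admissible problem on $\mathbb H^2$, with $f\in C^\infty$, $L\le\nu$ and $0<F_0\le\nu$, such that the iterates are unbounded and*
$$F_k\ge(1-\nu)F_0\quad\text{for all $k$ in a set of density one.}$$

**Theorem 3 (Failure without pinching).** *For every $\gamma>1/3$ there is a Hadamard surface with $-1\le K\le0$ that has the following property. For every schedule with $t_k\ge ck^\gamma$ and every $0<\nu\le1/4$, it carries an admissible problem with $L\le\nu$ and $0<F_0\le\nu$ such that $d(X_k,X_0)\to\infty$ and*
$$F_k\ge(1-\nu)F_0\quad\text{for all }k.$$

The proofs are given in Appendices A, B and C. Since $\nu$ is arbitrary, the failures are not caused by long steps.

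The mechanism behind Theorem 2 is the following. A particle can orbit at height $H$ on a slope $1/H$ with squared speed only about $1/H$. Friction acts on speed, so the orbit stores energy almost without loss. The particle can then be dropped and sent up a higher and flatter slope. Near time $k$, the transfer costs about $H/t_k$ in energy, and the gradient steps along the orbit cost about $k/H^2$. Both can be made summable over dyadic times when $t_k$ exceeds $\sqrt k$ by a power of $k$.

## 4 The Application to the Choice of Momentum

**Corollary 1.** *Theorem 2 holds, with an $L$-smooth $f$, on every Hadamard manifold of bounded curvature that contains a totally geodesic plane of constant negative curvature. This includes $\mathbb H^n$ and the cone of positive definite $n\times n$ matrices with the affine-invariant metric, for all $n\ge2$.*

*Proof.* Rescale so that the plane has curvature $-1$. The function built in Appendix B has the form $\sum_j\lambda_j\psi_j(d(\cdot,\mathcal C_j))$. Here the $\mathcal C_j$ are closed convex subsets of the plane with a common point, $0\le\psi_j''\le1$, $0\le\psi_j'(x)\le\min\{x,1\}$, and $\sum_j\lambda_j$ is as small as we wish.

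The same formula defines a convex function on $\mathcal M$. Each $\psi_j(d(\cdot,\mathcal C_j))$ is an infimum of functions $\psi_j(d(\cdot,P))$, whose Hessians are uniformly bounded. So the sum is $L$-smooth with $L\le C\sum_j\lambda_j$. At points of the plane its gradient is tangent to the plane, so the iterates are unchanged. ∎

Call an exponent $p$ *attainable* on a class of manifolds if one schedule gives $F_k\le C(\mathcal M,D)k^{-p}$ for every $\mathcal M$ in the class and every admissible problem with $d(X_0,X_*)\le D$.

**Corollary 2.** *The largest attainable exponent is $3/2$ on $\mathbb H^n$, $n\ge2$. It is $4/3$ on the class of all Hadamard manifolds with $K\ge-1$.*

*Proof.* Theorem 1(b) attains these exponents. Conversely, suppose that $p$ is attainable. Fix $N$, and take $f=\varepsilon\psi(d(\cdot,X_*))$ with $\varepsilon=1/(8A_N)$ and $d(X_0,X_*)=2$.

This problem is admissible. The iterates move radially, and by (2) they cover a distance of at most $1/8$ in $N$ steps. Thus $F_N\ge\varepsilon$, which forces $t_N\ge A_N/N\ge cN^{p-1}$ for all $N$. Corollary 1 now excludes $p>3/2$, and Theorem 3 excludes $p>4/3$. ∎

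The counterexamples have unbounded sets of minimizers, but uniqueness would not restore a uniform guarantee. Adding a small enough multiple of $\psi(d(\cdot,X_*))$ makes $X_*$ the only minimizer and changes the first $N$ iterates arbitrarily little.

## 5 Conclusions

Read intrinsically, with geodesic convexity and the maps $\exp$ and $\log$, the convergence theorem of [1] is false. On hyperbolic space the objective values of FOA need not converge to the minimum at all. For this algorithm the bounded-iterates assumption is therefore a real restriction.

A universal schedule can still accelerate. The best rate is $k^{-3/2}$ on hyperbolic spaces and $k^{-4/3}$ on general Hadamard manifolds of bounded curvature.

The lower bounds concern nondecreasing schedules fixed in advance. They do not apply to adaptive restarts or to parameters tuned to a known distance bound. For positive definite matrices we locate the best exponent only in the interval $[4/3,3/2]$.

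## Appendix A: Proof of Theorem 1

Put $r_k=d(X_k,X_*)$. We use one elementary estimate twice. If $\operatorname{Hess}\varphi\le Z$ along the geodesic from $X_{k-1}$ to $Y_k$, then Taylor expansion at $X_k$ gives
$$\varphi(Y_k)\le\varphi(X_k)+\beta_k\big(\varphi(X_k)-\varphi(X_{k-1})\big)+Zv_k^2.\tag{4}$$

The next lemma improves the distance bound in (3). It is the only place where pinching is used.

**Lemma 2.** *If $\mathcal M$ is pinched, then for $0\le m<N$ and $N\ge2$,*
$$r_N\le r_m+Ct_N\sqrt{E_m-E_N}+C\big(t_N^{3/4}+\log N\big),$$
*where $C$ depends only on $b$.*

*Proof.* Write $t=t_N$ and $e_k=E_k-E_N$. Let $\sigma$ be the segment from $X_*$ to $X_N$, and let $\rho$ be the distance to $\sigma$. Let $s_k$ be the distance from $X_*$ to the projection of $X_k$ onto $\sigma$. By (G2) and (3),
$$s_{k+1}-s_k\le Cq_ke^{-b\rho(Y_k)}.$$
On $\sigma$ we have $f-f_*\le F_N\le E_N$. By convexity, $F_{k+1}\le f(Y_k)-f_*\le E_N+\rho(Y_k)\|g_k\|$. Hence
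$$e_{k+1}\le\tfrac12q_k^2+\rho(Y_k)\|g_k\|.$$

Let $k<N$ and $e_{k+1}>0$. If $q_k^2\ge e_{k+1}$, then $q_k\le Ct\Delta_ke_{k+1}^{-1/2}$ by (3). Otherwise $\rho(Y_k)\|g_k\|\ge e_{k+1}/2$, so $e^{-b\rho(Y_k)}\le C\rho(Y_k)^{-2}\le C\Delta_ke_{k+1}^{-2}$. In both cases
$$s_{k+1}-s_k\le C\Delta_k\big(te_{k+1}^{-1/2}+e_{k+1}^{-3/2}\big).\tag{5}$$

Let $n\ge m$ be the first index with $e_n\le t^{-3/2}$. At most $C\log N$ steps between $m$ and $n$ have $e_{k+1}<e_k/2$, and each increases $s_k$ by at most $1$. For every other step, (5) is at most $C\int_{e_{k+1}}^{e_k}(tx^{-1/2}+x^{-3/2})\,dx$, and $e_{k+1}\ge t^{-3/2}/2$. Therefore
$$s_n\le r_m+Ct\sqrt{e_m}+C(t^{3/4}+\log N).$$

Let $n'$ be the first index in $[n,N]$ with $\rho(X_{n'})\le b^{-1}\log N$ and $v_{n'}\le t^{-1/2}$. Put $n'=N$ if there is none. For $n\le k<n'$, either $s_{k+1}-s_k\le C/N$, or $s_{k+1}-s_k\le q_k\le t^{1/2}q_k^2\le Ct^{3/2}\Delta_k$. Summing gives $s_{n'}\le s_n+C$, and so $r_{n'}\le s_n+C\log N$.

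It remains to treat $n'<N$. Let $z_k$ be the positive part of $\log\cosh r_k-\log\cosh r_{k-1}$. Convexity gives $\langle g_k,\log_{Y_k}X_*\rangle\le0$, so (G1) and (4) give
$$z_{k+1}\le(1-1/t)z_k+q_k^2\qquad(k<N).$$
Hence $\sum_{k=n'+1}^Nz_k\le t(v_{n'}+Cte_{n'})\le Ct^{1/2}$. Since $|\log\cosh r-r|\le\log2$, the lemma follows. ∎

*Proof of Theorem 1.* We use a Lyapunov function of the type in [5, 14]. Put $h_k=r_k^2/2$. Apply (4) to $\frac12d(\cdot,X_*)^2$ with $Z=2+r_k$. Then apply (1) to the gradient step, using $\langle g_k,\log_{Y_k}X_*\rangle\le-F_{k+1}$. With (3), this gives
$$E_{k+1}+h_{k+1}-h_k-\beta_k(h_k-h_{k-1})\le C_0(1+r_k)t_{k+1}\Delta_k$$
for an absolute constant $C_0\ge2$. Define
$$V_k=A_kE_k+h_k+(t_k-1)(h_k-h_{k-1}).$$
Multiplying the previous inequality by $t_{k+1}$ yields
$$V_{k+1}-V_k\le\big(C_0(1+r_k)t_{k+1}^2-A_k\big)\Delta_k.$$
Also $h_k-h_{k-1}\ge-r_kv_k-v_k^2/2$, so $V_k\ge(A_k-t_k^2)E_k$. Consequently, if
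$$C_0(1+r_k)t_{k+1}^2\le A_k\quad\text{for all }k\ge k_0,\tag{6}$$
then $F_k\le E_k\le2V_{k_0}/A_k$ for all $k\ge k_0$.

(a) Here $A_k\asymp k^{1+\gamma}$, so (6) follows from $r_k=o(k^{1-\gamma})$. The energy converges, so $E_m-E_N$ is uniformly small for large $m$. By (3), $r_k=o(k^{(1+\gamma)/2})$, which suffices for $\gamma\le1/3$. In the pinched case Lemma 2 gives $r_k=o(k^\gamma)$, which suffices for $\gamma\le1/2$.

(b) Put $D=r_0$, and take $m=0$ in (3) or in Lemma 2. For $k$ beyond a threshold depending only on $c$,
$$r_k\le D+C\sqrt c\,k^{1-\gamma_*},\qquad A_k/t_{k+1}^2\ge k^{1-\gamma_*}/(8c),$$
with $C$ independent of $c$. Fix $c$ small. Then (6) holds with $k_0\asymp(1+D)^{1/(1-\gamma_*)}$. At this index $r_{k_0}$ and $t_{k_0}$ are $O(1+D)$, and $k_0^{1+\gamma_*}=O((1+D)^3)$. Thus $V_{k_0}=O((1+D)^3)$. For $k\le k_0$ the bound follows from $F_k\le1/2$. ∎

## Appendix B: Proof of Theorem 2

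We may assume $\gamma<1$. Fix $\theta\in(1/2,\gamma)$ and put $\tau=\min\{\gamma-\theta,\theta-1/2\}$. Constants may depend on $\nu$, $\theta$ and the schedule.

For an open half-plane $B$, let $f_B=\psi(d(\cdot,\mathbb H^2\setminus B))$. It is convex, $1$-Lipschitz and $1$-smooth, and it vanishes outside $B$. We call $\lambda f_B$ a *term* of weight $\lambda$. Distances to half-spaces also serve as building blocks in [17].

Choose a geodesic, called the *ground*. In the hyperboloid model, use the coordinates
$$(\cosh u\cosh w,\ \cosh u\sinh w,\ \sinh u),$$
in which the ground is $\{u=0\}$ and the metric is $du^2+\cosh^2u\,dw^2$. For $a>0$ and $w_*\in\mathbb R$, let $B(w_*,a)$ be the half-plane $\{\xi>0\}$, where
$$\xi=\frac{\cosh a\sinh u-\cosh u\cosh(w-w_*)}{\sinh a}.$$
For this half-plane $f_B=\psi(\operatorname{arsinh}\xi)$. It lies in $\{|w-w_*|<a,\ \sinh u>1/\sinh a\}$. On it, $\xi\le a\cosh u$ and $\partial_u\xi>0$, and $\partial_w\xi$ has the sign of $w_*-w$.

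Let $(u_k,w_k)$ be the coordinates of $X_k$, and let $g_k^u,g_k^w$ be the orthonormal components of $g_k$. Put
$$p_k=u_k-u_{k-1},\qquad J_k=\cosh u_{k-1}\cosh u_k\sinh(w_k-w_{k-1}).$$

**Lemma 3.** *For an admissible problem, $|J_k|\le Cv_k\cosh u_k$ and*
$$p_{k+1}=\beta_kp_k-g_k^u+O\big(J_k^2/\cosh^2u_k+(g_k^w)^2\big).\tag{7}$$
*If $g_k^u\,u(Y_k)\ge0$, then*
$$J_{k+1}=\mu_kJ_k-\sigma_kg_k^w,\qquad \beta_k^2e^{-\|g_k\|}\le\mu_k\le e^{\|g_k\|^2/2},\qquad \sigma_k\asymp\cosh u_k.\tag{8}$$

*Proof.* Along a unit-speed geodesic, $j=w'\cosh^2u$ is constant, $|j|\le\cosh u$, and $u''=j^2\tanh u/\cosh^2u$. For the geodesic from $X_{k-1}$ to $X_k$ we have $J_k=j\sinh v_k$. This gives the first bound. Taylor expansion along the two geodesics of a step gives (7).

Next, $J_k$ is the determinant of the first two hyperboloid coordinates of $X_{k-1}$ and $X_k$. Write $\beta,v,g$ for $\beta_k,v_k,g_k$, and insert
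$$Y_k=\frac{\sinh((1+\beta)v)X_k-\sinh(\beta v)X_{k-1}}{\sinh v},\qquad X_{k+1}=\cosh\|g\|\,Y_k-\frac{\sinh\|g\|}{\|g\|}\,g.$$
We obtain the recursion in (8) with
$$\mu_k=\frac{\sinh\beta v}{\sinh v}\Big(\cosh\|g\|-\frac{\sinh\|g\|}{\|g\|}g^u\tanh u(Y_k)\Big),\qquad \sigma_k=\frac{\sinh\|g\|}{\|g\|}\cosh u_k\cosh(w(Y_k)-w_k).$$
The bounds follow because $\beta^2\le\sinh\beta v/\sinh v\le1$ for $v\le1$. ∎

We record three consequences. First, $w_k-w_{k-1}$ is comparable to $J_k/\cosh^2u_k$. Second, $w$ is monotone along geodesics. Hence $J_k\ge0$ implies $w(Y_k)\ge w_k$, and $g_k^w\le0$ implies $w_{k+1}\ge w(Y_k)$. Third, $\sum\|g_k\|^2\le6$ by Lemma 1. So if (8) holds and $J_i,g_i^w\ge0$ for $N\le i\le k$, then
$$J_k\le CJ_N,\qquad\sum_{i=N}^{k-1}\sigma_ig_i^w\le CJ_N.\tag{9}$$

Let $f$ be a finite sum of terms. If $v_n>0$, the perpendicular to the direction of motion at $X_n$ bounds a closed half-plane behind $X_n$. The run is *free at time $n$* if this half-plane contains $Y_0,\dots,Y_{n-1}$ and the supports of all terms. In that case $f(X_n)=f_*=0$.

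**Lemma 4 (One cycle).** *Let $f$ have total weight at most $\nu$, and let $F_0\le\nu$. Suppose that the run is free at a sufficiently large time $n$, with $\nu/2\le v_n\le2\nu$. Then one can add three terms of total weight $O(n^{-\tau/3})$, vanishing at $Y_0,\dots,Y_{n-1}$, such that:*

1. *the new run is free at a time $n'=2n+O(n^\theta)$ with $n'\ge 2n$ and $v_{n'}=v_n+O(n^{-\tau/4})$;*
2. *$f(X_k)\ge v_n^2/2-o(1)$ for $n+O(n^\theta)\le k\le2n$.*

*Proof.* Put
$$H=n^\theta,\qquad\omega=n^{-\tau},\qquad\varepsilon=v_n^2/(2H).$$
Then $\delta_kH=O(\omega)$ for $k\ge n$, $\varepsilon n^{1-\theta}=O(\omega^2)$ and $\sqrt\varepsilon=O(\omega)$.

**Step 1: the climb.** Place the ground perpendicular to the motion, at distance $2H$ ahead. Thus $X_n=(-2H,0)$, and the motion is upward along $w=0$. The half-plane $Q$ behind $X_n$ lies in $\{u<0,\ |w|\le Ce^{-2H}\}$. Add the term $\varepsilon\psi(u)$.

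The run stays on $w=0$. It reaches $u=1$ in $O(H)$ steps, with speed $v_n+O(\omega)$. After that $p_k$ decreases by $\varepsilon(1+O(\omega))$ per step. So the first $m>n$ with $p_m\le\sqrt\varepsilon$ satisfies
$$m=n+O(H),\qquad p_m\ge\sqrt\varepsilon/2,\qquad u_m=H(1+O(\omega)).$$

**Step 2: the kick.** Choose $a_1$ so that $Y_{m-1}$ lies on the boundary of $B_1=B(-a_1/2,a_1)$. Then $a_1\asymp e^{-u_m}$, and no query before $Y_m$ lies in $B_1$. Add the term $\varepsilon f_{B_1}$.

At $Y_m$ we have $\xi\asymp\sqrt\varepsilon$, and the lateral component of $\operatorname{grad}\xi$ is $-1/2+o(1)$. Therefore
$$J_{m+1}\ge c\varepsilon^{3/2}\cosh u_m,\qquad E_m\le\varepsilon(u_m+O(1)).\tag{10}$$

**Step 3: the orbit.** Put $N=2n$ and let $m<k\le N$. As long as $u_k\ge2$ and $J_k\ge0$, we have $w(Y_k)\ge0$. Hence $g_k^w\le0$, $g_k^u\ge\varepsilon$ and $\|g_k\|\le2\varepsilon$. Since $\sum_{k\le N}\delta_k=O(n^{1-\gamma})$ and $\varepsilon N=O(n^{1-\theta})$, (8) gives
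$$J_k\ge e^{-Cn^{1-\theta}}\cosh u_m.$$
But $J_k\le C\cosh u_k$, so $u_k\ge u_m-Cn^{1-\theta}$. Thus these estimates hold by induction up to time $N$. They prove assertion 2. With Lemma 1 and (10) they also give
$$u_k\le u_m+O(1),\qquad v_k=O(\omega)\qquad(m\le k\le N).$$

We claim that $w_N>a_1$. Otherwise
$$\sum_{k=m}^NJ_k^2/\cosh^2u_k\le C\Big(\max_kJ_k\Big)a_1=O(1).$$
Summing (7) would then give $p_N\le O(n^{1-\gamma})-\varepsilon(N-m)$. The right side tends to $-\infty$, which contradicts $|p_N|\le1$.

Put $W=w_N$, so that $W\ge e^{-3H/2}$. All queries before $Y_N$ lie in $\{w\le W\}$, and $B_1\cup Q\subset\{w<W/2\}$.

**Step 4: the brake.** Write
$$J=J_N,\qquad U=\cosh u_N,\qquad a=\omega^{1/4}/J,\qquad B_2=B(W+a,a).$$
We have $e^{H/2}\le J\le C\omega U$, so $B_2\subset\{w>W,\ u>H/3\}$. Add the term $\lambda f_{B_2}$, with $\lambda\in[0,\omega^{1/3}]$. It does not affect the run up to time $N$.

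*For $\lambda=\omega^{1/3}$, some $J_k$ with $k>N$ is negative.* Suppose instead that $J_k\ge0$ throughout the next $\omega^{-1/2}$ steps. Lemma 1 gives $v_k^2\le O(\omega^2)+2\varepsilon(u_N-u_k)$. So in this window $v_k=O(\omega)$ and $u_k=u_N+O(\omega^{1/2})$.

Put $x=w-W$ and $\ell=J/U^2$. By (9) and induction, $0\le x\le C\ell\omega^{-1/2}=o(a)$ and $g_k^w\ge0$ in the window. We can write
$$\frac{\xi}{\cosh u}=P(x)-R(u),\qquad P(x)=\frac{\cosh a-\cosh(a-x)}{\sinh a},\qquad R(u)=(1-\tanh u)\coth a.$$
In the window,
$$P'=1-o(1),\qquad R(u_N)=\big(\tfrac12+o(1)\big)\ell\omega^{-1/4},\qquad R(u)=R(u_N)+o(\ell).$$

Let $k_1$ be the first index with $P(x(X_{k_1}))\ge R(u_N)+\ell$. Before $k_1$ we have $\xi(Y_k)\le C\ell U$. Hence $\sigma_kg_k^w\le C\lambda J$ and $\mu_k\ge1-O(\omega)$. Since $\lambda\omega^{-1/4}=o(1)$, it follows that $J_k\ge(1-o(1))J$ for the first $\omega^{-1/4}$ steps, as long as $k\le k_1$. Each such step increases $x$ by at least $(1-o(1))\ell$. Therefore $k_1\le N+\omega^{-1/4}$.

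From $k_1$ on, $c\ell U\le\xi(Y_k)=o(1)$, so $\sigma_kg_k^w\ge c\lambda J$. Over the rest of the window these terms add up to at least $c\omega^{-1/6}J$. This contradicts (9).

*Choice of $\lambda$.* The set of $\lambda$ for which some $J_k$ with $k>N$ is negative is relatively open. It contains $\omega^{1/3}$ and does not contain $0$. Let $\lambda_*$ be its infimum, which is not in the set.

For $\lambda$ in the set, let $k(\lambda)$ be the first such index. Then $g^w_{k(\lambda)-1}>0$, which forces $w_i\le W+a$ for $N\le i<k(\lambda)$. Let $\lambda\downarrow\lambda_*$ within the set. There are two cases.

- If $k(\lambda)\to\infty$, the bound $w_i\le W+a$ holds at $\lambda_*$ for all $i\ge N$.
- Otherwise, at $\lambda_*$ there is a $k$ with $J_k=0$ and $w_k\le W+a$. Then $g_k^w\ge0$, so $J_{k+1}\le0$, and hence $J_{k+1}=0$. By induction $w$ stays constant from then on.

So with $\lambda=\lambda_*$,
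$$J_k\ge0,\qquad W\le w_k\le W+a,\qquad g_k^w\ge0\qquad(k\ge N).$$
The last inequality holds because $g_k^w<0$ would imply $w_{k+1}\ge w(Y_k)>W+a$.

**Step 5: the fall.** We have $g_k^w\le Ca\sigma_k$, because $\xi\le a\cosh u$ on $B_2$. By (9),
$$\sum_{k\ge N}\big(J_k^2/\cosh^2u_k+(g_k^w)^2\big)\le CaJ+O(\omega^2)=O(\omega^{1/4}).$$
Let $I_j$ be the sum of the $u$-components of the gradient of the third term over the first $j$ steps after $N$. It is nonnegative and nondecreasing in $j$. For $j=O(H)$, and while the height exceeds $2$, summing (7) gives
$$-p_{N+j}=\varepsilon j+I_j+O(\omega^{1/4}).$$
So the height first drops to $2$ or below after $j=O(H)$ steps. Summing once more,
$$u_N-2\le\tfrac12\varepsilon j^2+jI_j+O(\omega^{1/4}H).$$
Hence $(\varepsilon j+I_j)^2\ge2\varepsilon u_N-O(\omega^{1/4})=v_n^2-O(\omega^{1/4})$.

Since $g_k^u\ge0$, the bound $p_k\le-v_n+O(\omega^{1/4})$ persists for the next $O(H)$ steps. Let $n'>N$ be the first index with $u_{n'}\le-3H$. Then $n'=2n+O(H)$ and $v_{n'}\ge v_n-O(\omega^{1/4})$. Lemma 1 gives $v_{n'}\le v_n$.

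Finally, consider the two intersecting half-planes $\{u\ge0\}$ and $\{w\le W/2\}$. Their union contains all supports, and all queries up to the last one with $u\ge0$. Each is at distance at least $H$ from $X_{n'}$, so each subtends an angle $o(1)$ there. The remaining queries lie on the backward ray from $X_{n'}$, and this ray meets $\{u\ge0\}$. So the run is free at time $n'$. ∎

*Proof of Theorem 2.* The first cycle starts at the top. Take $n$ large, $H=n^\theta$, $\varepsilon=\nu^2/(2H)$ and $X_0=(H,0)$. Use the terms $\varepsilon\psi(u)$ and $\varepsilon f_{B_1}$, where $B_1=B(-a_1/2,a_1)$ has $(H-1,0)$ on its boundary. Then $F_0=\nu^2/2+o(1)$.

Fix $m$, independent of $n$, such that $\beta_k\ge1/2$ for $k\ge m$. Up to time $m$ the run stays within $O(\varepsilon)$ of $X_0$ and has $J_k\ge0$. Also $-g_m^w\ge c\varepsilon$, so (10) holds. Steps 3–5 now apply with $Q$ empty and with $\nu$ in place of $v_n$. They give a free time $n_1\ge2n$, with speed $\nu+o(1)$.

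Apply Lemma 4 repeatedly, obtaining free times with $n_{j+1}=2n_j+O(n_j^\theta)$. The added weights and the changes in speed have sums $O(n^{-\tau/4})$. So for large $n$ the hypotheses of the lemma persist.

Each cycle has finitely many steps, and its conclusions are stable under small $C^1$ changes of its terms that preserve their supports. Before starting the next cycle we therefore replace $\psi$, in the new terms, by a $C^\infty$ convex function. We choose it to vanish on $(-\infty,0]$, to have first and second derivatives at most $1$, and to have a derivative uniformly close to $\psi'$.

Let $f$ be the sum of all terms. The supports added at time $n_j$ are at distance at least $2n_j^\theta$ from $X_0$, so the sum is locally finite and $f\in C^\infty$. Later terms vanish at earlier queries, so $f$ generates the run just constructed. All terms vanish at $X_{n_1}=Y_{n_1-1}$, so $f_*=0$.

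By assertion 2, $F_k\ge(1-\nu)F_0$ except for $O(n_j^\theta)$ indices in the $j$th cycle. The exceptions have density zero. Each cycle has diameter at least $n_j^\theta$, so the iterates are unbounded. ∎

## Appendix C: Proof of Theorem 3

Since $\gamma>1/3$, we can fix $0<\eta\le1/20$ with
$$(1/2+4\eta)(1+1/\gamma)\le2-5\eta.$$
Define $S_k$ by $t_k=S_k^{1/2+4\eta}$. Since $A_k\le kt_k\le Ct_k^{1+1/\gamma}$,
$$A_k\le CS_k^{2-5\eta}.\tag{11}$$

We attach a negatively curved collar to a flat convex region. Let $\Omega\subset\mathbb R^2$ be the epigraph of a smooth convex function of $x$ that vanishes for $x\le0$ and equals $x^{1/(1-\eta)}$ for large $x$. Parametrize its boundary by arc length as $\Gamma(s)$, with outer normal $\mathbf n(s)$ and curvature $\kappa(s)\ge0$. As $s\to+\infty$, the boundary is $x=y^{1-\eta}$ with $y\sim s$, and
$$\kappa=O(s^{-1-\eta}),\qquad\kappa'=O(s^{-2}).$$

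Write the points outside $\Omega$ as $\Gamma(s)+u\,\mathbf n(s)$. For large $s$ these coordinates extend to $u\ge-1$. Choose a smooth $\chi$ with $0\le\chi''\le1$, equal to $1$ on $(-\infty,1/4]$ and to the identity on $[7/4,\infty)$. Keep the Euclidean metric on $\Omega$, and outside $\Omega$ use
$$du^2+\varphi^2ds^2,\qquad\varphi=\kappa(s)u+\chi(u).$$
This metric is smooth and dominates the Euclidean one. Its curvature is $-\chi''/\varphi\in[-1,0]$. So it defines a Hadamard surface $\mathcal M$. For $u\ge7/4$ it is flat, with polar coordinates $u$ and $\vartheta=\int(1+\kappa)\,ds$.

Let $\Psi=C_1(\sqrt{1+u^2}-1)$ outside $\Omega$, and $\Psi=0$ on $\Omega$.

**Lemma 5.** *For $C_1$ large, the functions $x+\Psi$ and $-y+\Psi$ are convex on $\mathcal M$, with bounded and Lipschitz gradients.*

*Proof.* The function $\Psi$ is convex by (G2). Let $z$ be $x$ or $y$. Its Hessian vanishes on $\Omega$ and for $u\le1/4$. For $u\ge1/4$, in the orthonormal frame $(\partial_u,\partial_s/\varphi)$, its entries are
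$$0,\qquad\frac{\kappa(\chi-1-u\chi')-\chi'}{\varphi^2}\,z(\Gamma'),\qquad\frac{\kappa'u(\chi-1)}{\varphi^3}\,z(\Gamma')+\frac{\kappa(\chi-1)+\varphi\chi'}{\varphi^2}\,z(\mathbf n).$$
There $\varphi\asymp u$, $0\le\chi-1\le u\chi'$ and $|\chi-1-u\chi'|\le2\chi'$. So the three entries are $0$, $O(\chi'/u^2)$ and $O(\chi'/u)$.

In the same frame, $\operatorname{Hess}\Psi\ge cC_1\operatorname{diag}(u^{-3},\chi'/u)$. Since $\chi'\le1$, this dominates $\pm\operatorname{Hess}z$ for large $C_1$. All the gradients and Hessians involved are bounded. ∎

**Lemma 6.** *There is a convex function $f_1$ on $\mathcal M$ with a Lipschitz gradient and with minimum $1$, attained in $\Omega$, such that as $s\to\infty$*
$$f_1=2+o(1),\qquad\|\operatorname{grad}f_1\|=O(s^{-1+\eta})\qquad(-1\le u\le s^{1-2\eta}),\tag{12}$$
$$-\partial_sf_1\asymp s^{-1-\eta},\qquad\partial_uf_1\asymp s^{-1+\eta}\qquad(-1\le u\le4).\tag{13}$$

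*Proof.* Put $p=1/\eta$. Let $\Lambda(b)=b^{-\eta}$ for $b\ge1$, extended affinely to a $C^1$ function on $\mathbb R$. Define
$$\Phi(a,b)=\max_{0\le r\le1}\big(pr^{p-1}\chi(a)-(p-1)r^pb\big)+\Lambda(b).$$
This function is convex, nondecreasing in $a$ and nonincreasing in $b$. The maximizer $r=\chi(a)/\max\{\chi(a),b\}$ is Lipschitz, so $\Phi$ has a bounded and Lipschitz gradient. For $2\le a\le b$ we have $\Phi=a^pb^{1-p}+b^{-\eta}$.

Set $f_1=\chi\big(2\Phi(x+\Psi,\,y-\Psi)\big)$. By Lemma 5 it is convex with a Lipschitz gradient. It equals $1$ at $(0,y)$ for large $y$.

Let $(x(s),y(s))=\Gamma(s)$. In the range of (12), $a=x+\Psi$ and $b=y-\Psi$ equal $(1+o(1))x(s)$ and $(1+o(1))y(s)$. Since $x(s)^py(s)^{1-p}=1$, we get $\Phi=1+o(1)$, $\Phi_a\asymp s^{-1+\eta}$ and $\Phi_b=O(1/s)$. This proves (12). It also gives the estimate for $\partial_uf_1$, since $\mathbf n\to(1,0)$.

In the range of (13), $a=x(s)+O(1)$ and $b=y(s)+O(1)$. Because $px'/x=(p-1)y'/y$ on $\Gamma$,
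$$\partial_s\log(a^pb^{1-p})=(1+\kappa u)\big(px'/a-(p-1)y'/b\big)=O(s^{-2+\eta}).$$
This is negligible compared with $-\partial_sb^{-\eta}\asymp s^{-1-\eta}$. ∎

*Proof of Theorem 3.* We find a run that stays forever in the band $0\le u\le3$. The last step is a discrete form of Ważewski's principle [19].

Fix $\mu>0$ so small that $\mu\le\nu/2$ and $\mu f_1$ is $(\nu/2)$-smooth. Let $k_0$ be large. All $o(1)$ terms below refer to $k_0\to\infty$ and are uniform in time. Put
$$S=S_{k_0},\qquad G=S^{-1+2\eta},\qquad R=2GA_{k_0}.$$
By (11) and $A_k\ge t_k^2/2$, we have $GR\to0$, $R=o(S^{1-2\eta})$ and $R\to\infty$.

**Step 1: the launch.** Normalize $\vartheta=0$ at $s=S$. For $|\vartheta|<\pi$ and $u>7/4$, use the flat coordinates $(\xi_1,\xi_2)=u(\cos\vartheta,\sin\vartheta)$. The set $B=\{\xi_1>4\}$ is a flat half-plane with convex complement. Take
$$f=\mu f_1+G\,\psi\big(d(\cdot,\mathcal M\setminus B)\big),\qquad X_0=(4+R,\,z),\quad|z|\le R.$$
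Then $f_*=\mu$ and $F_0=\mu+o(1)$, and the problem is admissible with $L\le\nu$. While the run remains in the range of (12) with $s\ge S-O(1)$, we have $F_k\ge\mu-o(1)$. Lemma 1 then gives $v_k=o(1)$.

As long as $\xi_1\ge5$, (12) shows that the gradient is $G((1,0)+o(1))$. So the $k$th step is $GT_k((-1,0)+o(1))$. By (2), the polygonal path through the iterates reaches the line $\xi_1=6$ after time $k_0$. Its speed there satisfies
$$v\ge cGt_{k_0}=cS^{-1/2+6\eta}.$$
The ordinate $\varrho(z)$ of the crossing is continuous and equals $z+o(R)$. So there is a closed interval $I$ of values of $z$ on which $\varrho\in[1/2,2]$, with the values $1/2$ and $2$ at its endpoints.

Over any further bounded length, the path makes $O(1/v)$ steps. Its total turning and its relative change of speed are
$$O\big(G/v^2+1/(t_{k_0}v)\big)=o(1).$$
Also $\kappa=o(1)$. So the path is $o(1)$-close, in position and direction, to a geodesic of $du^2+\chi(u)^2ds^2$ with Clairaut constant $\varrho$.

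Every such geodesic crosses $u=5/2$ transversally inward. We call the first index with $u(X_k)<5/2$ the *entry*. For $\varrho=1/2$ the geodesic goes on to $u<0$, because $\chi\ge1$. For $\varrho=2$ it turns at $u=2$ and leaves through $u=3$.

**Step 2: motion in the band.** Let $(s_k,u_k)$ be the coordinates of $X_k$, and put
$$J_k=\langle-\log_{X_k}X_{k-1},\ \partial_s\rangle.$$
At entry, $J_k=(\varrho+o(1))v$. We claim that from entry until the run leaves the band, $s_k$ increases and
$$J_k\ge s_k^{-1/2+\eta}.\tag{14}$$
This holds at entry. Suppose that it holds up to time $k$, with $X_k$ in the band, and write $s=s_k$.

First freeze $\kappa$ at the value $\kappa(s)$. Translation and reflection in the variable $s$ are then isometries. The quantity $J_{k+1}$ is a smooth function of $u_k$, $\kappa$, the extrapolation vector and the components of $g_k$. By reflection, it is odd in the pair $(\beta_kJ_k,\ \partial_sf(Y_k))$. By Clairaut's relation, it equals $\beta_kJ_k$ when $g_k=0$, and it equals $-\partial_sf(Y_k)$ when the extrapolation vanishes. Therefore
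$$J_{k+1}=\big(1+O(\|g_k\|)\big)\beta_kJ_k-\big(1+O(v_k+\|g_k\|)\big)\partial_sf(Y_k).$$
Unfreezing $\kappa$ changes the metric and its Christoffel symbols by $O(s^{-2})$ within unit distance. So it changes $J_{k+1}$ by $O(s^{-2})$. With (12) and (13),
$$J_{k+1}\ge\big(1-2/t_k-Cs^{-1+\eta}\big)J_k+cs^{-1-\eta}.\tag{15}$$

By (3) and (11), $s\le S+C\sqrt{A_k}\le CS_k$. Thus $t_k\ge cs^{1/2+4\eta}$. The right side of (15) is increasing in $J_k$. At $J_k=s^{-1/2+\eta}$ the loss is $O(s^{-1-3\eta})$, which is less than the gain $cs^{-1-\eta}$. Hence $J_{k+1}\ge s^{-1/2+\eta}$.

Along the geodesic from $X_k$ to $X_{k+1}$, the $\partial_s$-component of the velocity changes by $O(s^{-2})$. So
$$s_{k+1}\ge s_k+cs_k^{-1/2+\eta},\tag{16}$$
and (14) follows at time $k+1$.

**Step 3: a run that never leaves.** Suppose that, after entry and before leaving, the run touches the boundary of the band.

- If $u_k=3$, then $u_{k-1}\le3$. In the flat outer region, (14) gives $u(Y_k)\ge3+cs_k^{-1+2\eta}$. The gradient step has length $O(s_k^{-1+\eta})$, so $u_{k+1}>3$.
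- If $u_k=0$, then $u_{k-1}\ge0$. Near $\partial\Omega$ we have $\operatorname{Hess}u=O(\kappa)$, so $u(Y_k)\le O(s_k^{-1-\eta})$. By (13), $u_{k+1}<0$.

Thus touching either side forces an exit through that side at the next step. Consider the set of $z\in I$ whose first exit after entry is inward, and the set whose first exit is outward. Each iterate depends continuously on $z$, so both sets are open in $I$. They are disjoint, and by Step 1 each contains an endpoint of $I$.

Since $I$ is connected, some $z$ belongs to neither set. Its run remains in the band forever. By (12), $F_k\ge\mu-o(1)\ge(1-\nu)F_0$ for all $k$. By (16), $s_k\to\infty$, so $d(X_k,X_0)\to\infty$. ∎
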